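\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\hm}{\mathrm{hm}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Divergent elastic response in nearly-Gaussian Euclidean random matrices,\\
and absence of localized marginal modes under weak spring noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider scalar vibrations of Poisson distributed particles in three
dimensions, joined by springs $(1-\alpha r^2)e^{-r^2/2}$. At high density and
small $\alpha$ the instabilities come from rare clusters, so one might expect
them to be localized. We prove that, at every density and for almost every
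$\alpha>0$, almost surely either some force dipole has no static response of
finite energy, or these energies obey no Gaussian bound in the position of the
dipole. More is true if the springs are multiplied by i.i.d.\ factors having a
bounded density in $[1/2,2]$, however narrow. Then almost surely no
zero-frequency mode of finite energy exists at any $\alpha>0$, and in a large
sample only a vanishing fraction of the modes are localized when they turn
unstable.
\end{abstract}
\maketitle

\section{Introduction}

Euclidean random matrices~\cite{MPZ} describe the harmonic vibrations of
particles about disordered positions. Grigera, Mart\'{\i}n-Mayor, Parisi and
Verrocchio~\cite{GMPV} used them to argue that the Boson peak of glasses
announces a mechanical instability. Their example has uncorrelated positions
in three dimensions and spring constants
\begin{equation}
f_\alpha(r)=(1-\alpha|r|^2)\,e^{-|r|^2/2}.
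\end{equation}
In their self-consistent approximation the solid becomes unstable below a
critical density, and they describe the modes that soften as extended, though
not propagating. We ask whether a mode can be localized when it is
{\bf marginal}, that is, when its frequency passes through zero. The available
arguments point in different directions.

\begin{enumerate}
\item An isolated pair of particles slightly more than $\alpha^{-1/2}$ apart
is unstable, and such {\bf rare clusters} occur at every density. For
Schr\"odinger operators, states created by rare clusters are the standard
example of Anderson localization. Simulations of glass formers also find that
the unstable modes surviving at low temperature are localized~\cite{CNB}.

\item A soft cluster in an elastic medium has a strain field decaying as
$r^{-3}$. For hopping with this decay, Anderson and Levitov~\cite{Lev} argued
that {\bf distant resonances} destroy localization. Here, however, the medium
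is itself full of resonances, and its $r^{-3}$ field cannot be taken for
granted.

\item Numerical work on lattices finds extended modes at zero frequency even
for strong disorder~\cite{PSWR}. For surface plasmons, which are zero modes of
a medium with coefficients of both signs, localized and delocalized modes have
been reported to coexist~\cite{SFB}.
\end{enumerate}

We prove two results in favor of the second picture, both at every density.
The first applies to the model of~\cite{GMPV} as it stands. For almost every
$\alpha$, the energies of the static responses to force dipoles have an
infinite sum against every Gaussian weight. The second requires a continuous
independent noise, of arbitrarily small width, in the amplitudes of the
springs. It excludes marginal modes of finite energy altogether. Neither
result concerns modes of nonzero frequency.

The closest rigorous work is by Aizenman and Warzel~\cite{AW}. They proved
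resonant delocalization on trees. For i.i.d.\ potentials on transitive graphs
they gave a conditional criterion in terms of tunnelling amplitudes, based on
that of Simon and Wolff~\cite{SW}. Lemma~\ref{PAIRS} follows their idea of
tuning a distant site into resonance. Recent results on Anderson models treat
localization with power-law hopping~\cite{JS} and absolutely continuous
spectrum at weak disorder~\cite{OAI}. Homogenization on point processes is
known for positive springs~\cite{Fag}. We know of no published result that
covers the present setting.

Our proof assumes no lower bound on tunnelling amplitudes. At complex
$\alpha$ homogenization applies, as in~\cite{GP,BMW}, and gives a dipolar far
field. We carry this information to real $\alpha$ by Cauchy's formula,
suppressing resonant sites with outer functions in the manner of Havin's
lemma. This requires a logarithmic bound on the collective response of all
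nonresonant sites. That bound, Lemma~\ref{NORM}, is the main step.

Sec.~\ref{MODEL} defines the model and states the theorems.
Sec.~\ref{RES} studies the resonances produced by inserting particles, and
sec.~\ref{CONT} passes to complex $\alpha$. Sec.~\ref{FAR} computes the far
field and proves the first theorem. Noisy springs are treated in
sec.~\ref{NOISE}, and sec.~\ref{CONC} lists what remains open.

\section{The model and its resolvent}\label{MODEL}

Let $X$ be a Poisson process of density $\rho>0$ in $\mathbb R^3$. Every pair
of particles is a spring $e$, oriented lexicographically from $x_e$ to
$x_e+r_e$. Its constant is $\kappa_ef_\alpha(r_e)$, where the amplitudes
$\kappa_e\in[1/2,2]$ are i.i.d.\ and independent of $X$. The model
of~\cite{GMPV} is $\kappa_e\equiv1$.

For a displacement field $u$ put $\nabla u_e=u(x_e+r_e)-u(x_e)$. Its
{\em energy} counts the positive and negative parts of each spring with the
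same sign:
\[
\|u\|^2=\sum_eW_e|\nabla u_e|^2,\qquad
W_e=\kappa_e(1+|r_e|^2)e^{-|r_e|^2/2}.
\]
Let $\mathcal G$ be the Hilbert space of fields of finite energy, modulo
constants. A {\em force} is a bounded linear functional $F$ on $\mathcal G$,
for example the dipole $(\delta_x-\delta_y)(v)=v(x)-v(y)$. We write
$M_\alpha u=F$ if
\[
\sum_e\kappa_ef_\alpha(r_e)\nabla u_e\nabla v_e=F(v)
\qquad\text{for all }v\in\mathcal G .
\]
Let $\cR_\alpha(x,y)$ be the least energy of a solution of
$M_\alpha u=\delta_x-\delta_y$, or $+\infty$ if there is none in
$\mathcal G$.

\begin{theorem}\label{T1}
Fix $\rho>0$ and any law of the amplitudes in $[1/2,2]$, including
$\kappa_e\equiv1$. For Lebesgue almost every $\alpha>0$, almost surely,
\begin{equation}
\sum_{x\ne y\in X}e^{-c(|x|^2+|y|^2)}\,\cR_\alpha(x,y)=\infty
\qquad\text{for every }c>0 .
\label{SUM}
\end{equation}
\end{theorem}

In the finite sample $X\cap[-L,L]^3$ with free boundary, each nontrivial
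eigenvalue of $M_\alpha$ decreases through zero at exactly one
{\em threshold} value of $\alpha$. The corresponding null vectors, chosen
orthonormal for the energy, are the {\em marginal modes} of the sample.

\begin{theorem}\label{T2}
Fix $\rho>0$ and suppose that the amplitudes have a bounded probability
density in $[1/2,2]$.

(a) For almost every $\alpha>0$, almost surely $\cR_\alpha(x,y)=\infty$ for
all $x\neq y$.

(b) Almost surely there is no $\alpha>0$ at which $M_\alpha u=0$ has a nonzero
solution in $\mathcal G$.

(c) Fix $\delta,r>0$. The expected number of marginal modes that store a
fraction at least $\delta$ of their energy in the springs inside some ball of
radius $r$ is $o(L^3)$. The expected number of thresholds in any fixed open
subinterval of $(0,\infty)$ is of order $L^3$.
\end{theorem}

Let $A$ be the self-adjoint operator on $\mathcal G$ with quadratic form
$\sum_eW_e(1+|r_e|^2)^{-1}|\nabla u_e|^2$, so that $0\le A\le1$. The operator
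$A-z$ describes the springs
\[
J_e=\kappa_ej_z(r_e),\qquad j_z(r)=(1-z-z\,r\cdot r)\,e^{-r\cdot r/2},
\]
and $j_s=(1-s)f_\alpha$ for $\alpha=s/(1-s)$. We identify forces with elements
of $\mathcal G$ through the bilinear energy form. For $z=s+i\epsilon$ with
$\epsilon>0$, the resolvent $G(z)=(A-z)^{-1}$ satisfies
\[
G^T=G,\qquad \|G\|\le1/\epsilon,\qquad \im G=\epsilon\,G^*G .
\]
By the spectral theorem,
$\cR_\alpha(x,y)=(1-s)^2\lim_{\epsilon\downarrow0}\|G(z)(\delta_x-\delta_y)\|^2$.
In particular $\cR_\alpha^{1/2}$ obeys the triangle inequality. We write
$\pi(y)$ for the particle nearest to $y$.

\begin{lemma}\label{ZERO}
If (\ref{SUM}) fails with positive probability at a given $\alpha$, then
almost surely the sum is finite for every $c>0$.
\end{lemma}

\pf Failure is translation invariant, so it is almost sure. For
$n\in\mathbb Z^3$ let $h_n$ be the maximum of $\log(2+\cR_\alpha(x,y))$ over
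$x,y\in\pi(n+[0,1]^3)$. Then $\gamma=\limsup h_n/|n|^2$ is finite and
deterministic. By the triangle inequality it suffices to show $\gamma=0$.

Otherwise put $r_n=(h_n/\gamma)^{1/2}$, so that $\limsup r_n/|n|=1$. For any
$r$, the balls $B(n,2r_n)$ with $r\le r_n\le r'$ cover half of the lattice
once $r'$ is large. By Vitali's lemma the corresponding balls $B(n,r_n/2)$
cover a fraction bounded below independently of $r$. With positive probability
the origin therefore lies in infinitely many of them, and
$\limsup r_n/|n|\ge2$. \done

Until the end of sec.~\ref{FAR} we {\bf assume that Theorem~\ref{T1} is
false}. Then the conclusion of Lemma~\ref{ZERO} holds for $s$ in a set
$\mathcal L\subset(0,1)$ of positive measure.

Take a density point $s_0$ of $\mathcal L$, and put
$\theta_0=(1/s_0-1)^{1/2}$. Fix a small disc $Z$ centered at $s_0$ on which
$|(1/z-1)^{1/2}-\theta_0|<\theta_0/100$. Let $\hm(z,\cdot)$ be harmonic measure
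in the upper half-plane. Choose an interval $I_0$ centered at $s_0$, shorter
than a tenth of the radius of $Z$, and a point $z_0$ in the square
$\mathcal Q=I_0+i(0,|I_0|]$, such that
\begin{equation}
\hm(z_0,\mathcal L\cap I_0)>0.999 .
\label{DENS}
\end{equation}
For a dyadic subinterval $I$ of $I_0$ let
\[
\mathcal Q_I=I+i\,[\,|I|/2,|I|\,],\qquad z_I=(\text{center of }I)+i|I| .
\]
We may take $z_0$ in the interior of one of these boxes. Put $\eta=\im z_0$.
Three large parameters $R$, $K$, $\ell$ will be chosen next, in this order.

\section{Resonances}\label{RES}

\subsection{Probes}

Call a particle $a$ a {\em probe} if it has the following properties.
\begin{itemize}
\item[(P1)] $B(a,1.9R)$ contains exactly two other particles $x_\pm$, and
$|x_\pm-a-R(\pm1,1,0)|\le1/R$.
\item[(P2)] Every further particle, at distance $r$ from $a$, is joined to $a$
inside $B(a,10r)$ by a path with steps at most $0.8r$.
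\item[(P3)] $B(a,r)$ contains at most $r^4$ particles, for every $r\ge R$.
\end{itemize}
Probes are more than $R$ apart. For $x\ne a$ and $r=|x-a|$ define
\[
(\nu_x,\varrho_x)=\big(e^{-R^2-\theta_0R/10},\,e^{R^2}\big)\ \text{ if }x=x_\pm,
\qquad
(\nu_x,\varrho_x)=\big(e^{-0.49r^2},\,e^{0.33r^2}\big)\ \text{ otherwise}.
\]
For large $R$, the Cauchy--Schwarz inequality along the paths gives
\begin{equation}
|u(x)-u(a)|^2\le\varrho_x\cE_a(u),\qquad
\cE_a(u)=\sum_ee^{-|x_e-a|/R}W_e|\nabla u_e|^2 .
\label{PATH}
\end{equation}
Let $D_au=\big(\nu_x^{1/2}(u(x)-u(a))\big)_{x\ne a}$. Its coordinates are forces
of norm at most $d_x=(\nu_x\varrho_x)^{1/2}$, and $\sum_xd_x^{1/2}\to0$
uniformly as $R\to\infty$. Thus for large $R$
\begin{equation}
\sum_a|D_au|^2\le\|u\|^2 .
\label{BESSEL}
\end{equation}
Put $g_{ah}(z)=D_aG(z)D_h^T$. A probe is {\em quiet at $z$} if
\[
\|g_{aa}(z)\|\le1/10,\qquad \|G(z)D_a^T\|_{\rm HS}\le K .
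\]
A quiet probe has $\sum_h\|g_{ah}\|_{\rm HS}^2\le K^2$ and
$\|\im g_{aa}\|\le K^2\epsilon$.

Let $\mathcal C_a$ be the set of $s\in I_0$ such that $a$ is quiet at $z_I$ for
every dyadic $I\ni s$. Call $a$ {\em admissible} if
$\hm(z_0,\mathcal C_a)\ge0.998$. For large $R$,
\begin{equation}
\text{almost surely every probe is admissible for all large enough }K.
\label{ADM}
\end{equation}
Indeed, the $(x,y)$ entry of $g_{aa}$ is the Cauchy transform of a measure of
total variation at most $d_xd_y$. By the weak $(1,1)$ inequality~\cite{Gar},
its nontangential maximal function exceeds $(d_xd_y)^{1/2}$ on a set of length
at most $C(d_xd_y)^{1/2}$. Summing over $x,y$, the first condition of
quietness excludes a set of $s$ whose length tends to zero as $R\to\infty$.
For almost every $s\in\mathcal L$ we have
$\sum_x\nu_x\cR_\alpha(x,a)<\infty$, and this bounds $\|G(z_I)D_a^T\|_{\rm HS}$
uniformly in $I\ni s$. Now (\ref{DENS}) gives (\ref{ADM}).

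Give each particle $a$ an independent auxiliary mark. It consists of a fresh
sequence of amplitudes and a unit vector $\omega_a$, uniform in the cap of
radius $1/100$ around $(3,-4,0)/5$. Insert a particle at $a+\theta\omega_a$
near a probe $a$, using these amplitudes. Its springs are
$b_x=\kappa_xj_z(x-a-\theta\omega_a)$. For $z\in Z$ and complex $\theta$ with
$|\theta-\theta_0|\le\theta_0/10$ we have, as $R\to\infty$,
\begin{equation}
|b_x|\le\nu_x\quad(x\neq a),\qquad
|b_{x_+}|\ge e^{-R^2-\theta_0R},\qquad |b_{x_-}|=o(|b_{x_+}|).
\label{SPR}
\end{equation}

Let $Q={\rm diag}(b_x/\nu_x)_{x\ne a}$, $\beta=(b_x/\nu_x^{1/2})_{x\ne a}$ and
$g=g_{aa}$. Consider a force on the old particles, with response $u^0$ before
the insertion and $u$ after it. Let $\sigma$ be the displacement of the new
particle relative to $a$. The equilibrium equations are
\[
u=u^0-GD_a^T(QD_au-\beta\sigma),\qquad
\sigma\sum_{x\in X}b_x=\beta^TD_au .
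\]
Their solution is
\begin{equation}
u=u^0-GD_a^T\,\mathsf T\,D_au^0,\qquad \sigma=\lambda^TD_au^0/q,
\label{INS}
\end{equation}
where
\[
\lambda=(1+Qg)^{-1}\beta,\qquad q=\sum_{x\in X}b_x-\lambda^Tg\beta,\qquad
\mathsf T=Q(1+gQ)^{-1}-\lambda\lambda^T/q .
\]
For real $\theta$, the energy in the new springs lies between $c|\sigma|^2$ and
$C(|\sigma|^2+|D_au|^2)$.

For $\|g\|<1/2$, both $\lambda$ and $q$ are bounded holomorphic functions of
$(z,\theta,g)$, and they are real at real arguments. Moreover
$|\lambda|\le e^{-R^2/2}$, and $q=b_a+o(1)$ as $R\to\infty$. By Rouch\'e's
theorem $q$ has a single zero $\theta_*(z,g)$. It lies within $\theta_0/50$ of
$\theta_0$, and $|q|$ is comparable to $|\theta-\theta_*|$.

Let $\lambda_a(z)$ be the value of $\lambda$ at $\theta=\theta_*$ and
$g=g_{aa}(z)$. It is holomorphic wherever $\|g_{aa}(z)\|<1/2$. For large $R$
this includes $z_0$, for every probe.

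In the rest of this section and in the next, constants may depend on
everything except $z$ and $\ell$. If $a$ is quiet at $z\in\mathcal Q$, then
$|\im\theta_*|+|\im\lambda_a|\le C\epsilon$. Put $n_a=\re\lambda_a(z)$. To
{\em tune $a$ at level $t$}, where $\epsilon\le t\le\theta_0/100$, is to insert
the particle with $\theta\in\re\theta_*+[t,2t]$. Then
\begin{equation}
ct\le|q|\le Ct,\qquad |\lambda-n_a|\le Ct .
\label{TUNE}
\end{equation}
The coupling between quiet probes is the symmetric matrix
$\chi_{ah}=n_a^Tg_{ah}n_h$. We abbreviate
$[\gamma]=\min(|\gamma|,|\gamma|^2/\epsilon)$.

Insertions are counted with the Mecke formula~\cite{LP}: for $\Xi\ge0$,
\begin{equation}
\E\sum_{P\subset X,\,|P|=m}\Xi(X,P)=\frac{\rho^m}{m!}\int
\E\,\Xi\big(X\cup\{y_i\},\{y_i\}\big)\,dy_1\cdots dy_m ,
\label{MECKE}
\end{equation}
with fresh amplitudes on the new springs. The insertion regions of different
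probes are disjoint. In polar coordinates, the right side is at least $c^m$
times the sum over sets of $m$ probes of the integral over their $\theta$'s,
averaged over the marks.

\subsection{Resonant pairs}

\begin{lemma}\label{PAIRS}
Uniformly in $z\in\mathcal Q$, with both sums over probes quiet at $z$,
\[
\E\sum_{a\in[0,1)^3}\ \sum_{h\ne a}[\chi_{ah}]\le C .
\]
\end{lemma}

\pf We bound the sum of $[\gamma_{ah}]$, where
$\gamma_{ah}=|g_{ah}n_h|\ge|\chi_{ah}|$. Since $\sum_h\|g_{ah}\|^2\le K^2$, we
may assume that $\epsilon$ is small. For the same reason we may discard those
$h$ with $\|g_{ah}\|\ge c$ or $\gamma_{ah}\le\sqrt\epsilon\,\|g_{ah}\|$. We
also discard the boundedly many $h$ within $3R$ of $a$.

Tune a remaining $h$ at level $t=\max(\gamma_{ah},\epsilon)$. By (\ref{TUNE}),
$|g_{ah}\lambda|$ is within a factor two of $\gamma_{ah}$. Let $U_x$ be the
response to $\nu_x^{1/2}(\delta_x-\delta_a)$. By (\ref{INS}), after the
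insertion the fields $U_x$ belonging to old particles have total energy at
most a constant $C_1$. They store at least $c\gamma_{ah}^2/t^2$ in the new
springs.

Now define $\Xi$ on an arbitrary configuration. At most one particle
$a\in[0,1)^3$ satisfies (P1). Keep those of its fields $U_x$ that have energy
at most $C_1$. If their total energy is at most $2C_1$, let $\Xi(X,y)$ be the
energy they store in the springs attached to $y$. In all other cases let
$\Xi=0$. Then $\sum_y\Xi(X,y)\le4C_1$.

After the insertion above, all old fields are kept, together with at most one
new one. So (\ref{MECKE}) gives
$4C_1\ge c\,\E\sum t\cdot\gamma_{ah}^2/t^2=c\,\E\sum[\gamma_{ah}]$. \done

\subsection{The collective response}

We use a standard estimate on random submatrices. Let $H$ be a complex
symmetric block matrix with zero diagonal blocks and dimension at most
$e^{2\ell}$. Let $T$ contain each block index independently with probability
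$p$. Then
\begin{equation}
\E\|H_{TT}\|\le C\Big(p\|H\|+\big(p\ell\max_a\sum_h\|H_{ah}\|^2\big)^{1/2}
+\ell\max_{a,h}\|H_{ah}\|\Big).
\label{SUB}
\end{equation}
To see this, average over random bipartitions of the indices. At the cost of a
factor four, this makes the choices of rows and columns independent. Then use
the matrix Chernoff bound \cite[Thm.~5.1.1]{Tropp}, which gives
$\E\|\sum Y_i\|\le2\|\sum\E Y_i\|+b\log(\dim)$ for independent matrices
$0\le Y_i\le b$. Apply it to the rows, then to the columns, and to the
diagonal matrix of row sums of $\|H_{ah}\|^2$.

\begin{lemma}\label{NORM}
Let $z\in\mathcal Q$ with $\epsilon\ge e^{-\ell}$, and let $\mathsf B$ be a
ball of radius at most $e^{\ell/5}$. Let $S$ be the set of quiet probes
$a\in\mathsf B$ with $\sum_{h\ne a\ {\rm quiet}}[\chi_{ah}]\le\ell^2$. For
large $\ell$,
\[
\mathbb P\big(\|\chi_{SS}\|>\ell^{20}\big)\le e^{-\ell^2}.
\]
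\end{lemma}

The idea is that a large norm lets a force with a short description excite
many probes. There are then many ways to insert particles that take up its
energy. But in the resulting configuration, the inserted set can be nearly
recovered from that description.

\medskip
\pf Suppose $\Lambda=\|\chi_{SS}\|>\ell^{20}$. By (\ref{BESSEL}),
$\Lambda\le1/\epsilon$. Put
\[
p_1=\epsilon/\Lambda,\qquad p_2=\ell^7p_1,\qquad
t=\ell^{10}\epsilon\le\ell^{-10}.
\]

{\em Step 1: two strongly coupled sets.} Write $\chi_{SS}=\chi'+\chi''$, where
$\chi'$ keeps the off-diagonal entries of modulus at most $\epsilon$. The rows
satisfy $\sum_h|\chi'_{ah}|^2\le\epsilon\ell^2$ and
$\sum_h|\chi''_{ah}|\le2\ell^2$. Hence $\Lambda/2\le\|\chi'\|\le2\Lambda$.

Choose $U,V\subset S$, with $|U|\le|V|=N$, maximizing
\[
\Lambda_1=|1_V^T\chi'1_U|\big/\sqrt{|U||V|}.
\]
Slicing by level sets writes any unit vector as a combination of normalized
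indicators, with coefficients of total size $C\sqrt\ell$ (compare~\cite{BL}).
So $\Lambda_1\ge c\Lambda/\ell$. The row bound gives
$\Lambda_1^2\le\epsilon\ell^2|U|$, and thus $\epsilon N\ge c\Lambda^2/\ell^4$.

Put $M=p_1\Lambda_1\sqrt{|U|/N}$, which is at least $e^{-2\ell}$. Comparing $V$
with $V\setminus\{h\}$ shows that $p_1|(\chi'1_U)_h|\ge M/2$ for every
$h\in V$. Also $p_1^2|\chi'1_U|_2^2\le C\ell^2M^2N$.

{\em Step 2: a sparse force.} Following Maurey's sampling argument, let $Y$
contain each element of $U$ with probability $p_1$. Let $u$ be the response to
$F=\sum_{a\in Y}D_a^Tn_a$, so that $n_h^TD_hu=(\chi1_Y)_h$. Using
$\im G=\epsilon G^*G$ and the row bounds, the averages over $Y$ satisfy
\begin{align*}
\E\|u\|^2&\le p_1^2\Lambda|U|/\epsilon+p_1K^2|U|
 \le C\ell^2M^2N/(\epsilon\Lambda),\\
\E|\chi'(1_Y-p_11_U)|_2^2&\le p_1|U|\epsilon\ell^2=o(M^2N),\\
\E|\chi''1_Y|_1&\le2\ell^2p_1|U|=o(MN).
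\end{align*}
Define the real maps $\tilde D_h=(n_h^TD_h,\ \sqrt t\,D_h)$. By Markov's
inequality and (\ref{BESSEL}), we can fix $Y$ and a set $V'\subset V$ with
$|V'|\ge N/2$ such that
\begin{equation}
|Y|\le Cp_1N,\quad \|u\|^2\le\frac{C\ell^2M^2N}{\epsilon\Lambda},\quad
|n_h^TD_hu|\ge\frac M4,\quad |\tilde D_hu|\le C\ell M\quad(h\in V').
\label{SOURCE}
\end{equation}

{\em Step 3: many weakly interacting sets.} Let
$\tilde\chi_{ah}=\tilde D_aG\tilde D_h^T$ on $S$. Then
\[
\|\tilde\chi\|\le\Lambda+2\sqrt{t\Lambda/\epsilon}+t/\epsilon\le2\Lambda,
\qquad \sum_{h\ne a}\big[\|\tilde\chi_{ah}\|\big]\le C\ell^{10}.
\]
Call $a,h$ {\em close} if $\|\tilde\chi_{ah}\|>\epsilon$ or $|a-h|<\ell$. Each
probe is close to at most $C\ell^{10}/\epsilon=o(1/p_2)$ others.

Put $m=\lfloor p_2N/4\rfloor$, which exceeds $\ell^2$ by Step~1. Call
$T\subset V'$ {\em dilute} if $|T|=m$, it contains no close pair, and the
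off-diagonal part $H$ of $\tilde\chi_{TT}$ has norm at most
$C_2\ell^7\epsilon$.

Sample $V'$ with probability $p_2$, and apply (\ref{SUB}) to the off-diagonal
blocks of norm at most $\epsilon$. For this purpose we may drop the
coordinates of $D_h$ beyond distance $\ell$, with an error $e^{-c\ell^2}$. Then
delete one element of each close pair. If $C_2$ is large, the sample contains
a dilute set with probability at least $1/2$. Hence there are at least
$\frac12p_2^{-m}$ dilute sets.

{\em Step 4: tuning a dilute set.} Tune all probes of a dilute $T$ at level
$t$, and at first omit the springs between new particles. By (\ref{TUNE}),
\[
\lambda^TD_h=\tilde\lambda_h^T\tilde D_h,\quad
|\tilde\lambda_h-(1,0)|\le C\sqrt t,\qquad
D_h^T\mathsf TD_h=\tilde D_h^T\tilde{\mathsf T}_h\tilde D_h,\quad
\|\tilde{\mathsf T}_h\|\le C/t .
\]
Apply (\ref{INS}) at each $h$, treating the forces exerted by the other new
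particles as external. The new response to $F$ is
\[
u'=u-G\tilde D_T^T\tilde{\mathsf T}v,\qquad
\sigma_h=\tilde\lambda_h^Tv_h/q_h,\qquad
v=(1+H\tilde{\mathsf T})^{-1}\tilde D_Tu .
\]
Since $\|H\tilde{\mathsf T}\|\le C\ell^{-3}$, we have
$|v-\tilde D_Tu|\le C\ell^{-2}M\sqrt m$. By (\ref{SOURCE}), all but $m/\ell$ of
the new particles have $|\sigma_h|\ge cM/t$.

Also $\|G\tilde D_T^T\|^2=\|\im\tilde\chi_{TT}\|/\epsilon\le C\ell^7$. The total
energy is therefore at most
\[
C\|u\|^2+C\ell^9mM^2/t^2\le C\ell^{15}mM^2/t^2 .
\]

Now restore the omitted springs. Remove from $F$ the dipoles longer than
$\ell$, and round the other coefficients to multiples of $e^{-\ell^2}$. By
(\ref{PATH}) and $\|G\|\le e^\ell$, these changes alter the response by at
most $e^{-c\ell^2}$ in norm, which is negligible compared with $M$. The force
now consists of at most $\ell^4|Y|\le m/\ell^2$ dipoles.

{\em Step 5: counting.} Let $\mathsf B^+$ be $\mathsf B$ enlarged by $\ell$.
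Consider any configuration with at most $e^\ell$ particles in $\mathsf B^+$.
Call a force {\em simple} if it is a sum of at most $m/\ell^2$ dipoles on these
particles, with coefficients in $[-1,1]\cap e^{-\ell^2}\mathbb Z$. A simple
force ranks these particles by the energy its response stores in their
springs, ties being broken by a fixed rule.

Call a set of $m$ of these particles {\em conspicuous} if, for some simple
force, all but at most $m/\ell$ of them rank among the first $\ell^{16}m$.
There are at most $e^{2m}$ simple forces, $e^{2m}$ choices of the exceptions,
and $(e\ell^{16})^m$ choices of the others. So there are at most
$(C\ell^{16})^m$ conspicuous sets.

By Step~4 and (P3), tuning a dilute set always inserts a conspicuous set. Let
$\Omega_m$ be the event that $\Lambda>\ell^{20}$ and the construction gives the
value $m$. On this event $t/p_2\ge\ell^{23}$. By (\ref{MECKE}) and Step~3,
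\[
\tfrac12(c\ell^{23})^m\,\mathbb P(\Omega_m)\le(C\ell^{16})^m .
\]
Summing over $m\ge\ell^2$ proves the lemma. \done

\section{From real to complex springs}\label{CONT}

Let $\hat\chi_{ah}(z)=\lambda_a(z)^Tg_{ah}(z)\lambda_h(z)$. Let $c_a$ be
stationary coefficients, with $|c_a|\le1$, that vanish outside the admissible
probes. For $\phi\in C_c^\infty(\mathbb R^3)$ put
\[
\Psi_L(\phi)=L^{-3}\,\E\sum_{a,h}\overline{\phi(a/L)}\,\phi(h/L)\,
c_ac_h\,\hat\chi_{ah}(z_0).
\]

\begin{lemma}\label{LOCAL}
If $|\phi_1|=|\phi_2|$, then
$\liminf_{L\to\infty}|\Psi_L(\phi_1)-\Psi_L(\phi_2)|=0$.
\end{lemma}

\pf Take a large integer $n$, put $\ell=10n$, and consider the scales
$L=2^n,\dots,2^{2n-1}$. The kernel
\[
N_{ah}=\overline{\phi_1(a/L)}\phi_1(h/L)-\overline{\phi_2(a/L)}\phi_2(h/L)
\]
satisfies $|N_{ah}|\le C|a-h|/L$. It vanishes unless $a,h$ lie in a ball
$\mathsf B$ of radius $CL$.

We use the dyadic intervals $I$ of generations $0,\dots,\ell$. Let $S_I$ be the
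set $S$ of Lemma~\ref{NORM} at $z_I$. Outside an event of probability
$2^{\ell+1}e^{-\ell^2}$, all the matrices $\chi(z_I)$ have norm at most
$\ell^{20}$ on $S_I$. We may ignore this event, since
$\|\hat\chi(z_0)\|\le1/\eta$.

Let $z\in\mathcal Q_I$ and $a,h\in S_I$. The resolvent identity and
$\im G=\epsilon G^*G$ give $\|g_{aa}(z)\|\le0.3$ and
$\|g_{ah}(z)-g_{ah}(z_I)\|\le C|I|$. So $\lambda_a$ is holomorphic near
$\mathcal Q_I$, and there it is within $C|I|$ of $n_a(z_I)$. The same
identities, with (\ref{BESSEL}), give
\begin{equation}
\|\hat\chi_{S_IS_I}(z)\|\le C\ell^{20},\qquad
|\hat\chi_{ah}(z)|\le[\chi_{ah}(z_I)]+C|I| .
\label{BOX}
\end{equation}

For $a\in\mathsf B$, let $\mathcal B_a$ be the union of
$\mathbb R\setminus I_0$ and of the intervals $I$ with $a\notin S_I$. Discard
the probes with $\hm(z_0,\mathcal B_a)>1/400$. For an admissible probe, this
requires the row condition in Lemma~\ref{NORM} to fail on intervals of total
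harmonic measure at least $1/2000$. By Lemma~\ref{PAIRS} and Markov's
inequality, such probes have density at most $C(\ell+1)/\ell^2$. Discarding
them changes $\Psi_L$ by at most $C\ell^{-1/2}$.

For each remaining probe take a holomorphic function $w_a$ with
$|w_a(z)|=\ell^{-88\,\hm(z,\mathcal B_a)}$, and put
$y_a(z)=c_aw_a(z)/w_a(z_0)$. Then $|y_a|\le\ell^{1/4}$ everywhere. On the top
and vertical sides of $\mathcal Q$, and on every $\mathcal Q_I$ with
$a\notin S_I$, we have $\hm(z,\mathcal B_a)\ge1/4$. There
$|y_a|\le\ell^{1/4-22}$.

Put $\Sigma_I(z)=\sum_{a,h\in S_I}N_{ah}y_a(z)y_h(z)\hat\chi_{ah}(z)$. If
$\mathcal Q_I$ contains $z_0$, then $S_I$ contains all the remaining probes.
Cauchy's formula therefore gives
\[
\sum_{a,h}N_{ah}c_ac_h\hat\chi_{ah}(z_0)=
\sum_I\frac1{2\pi i}\oint_{\partial\mathcal Q_I}\frac{\Sigma_I(z)}{z-z_0}\,dz .
\]
On a side shared by $\mathcal Q_I$ and $\mathcal Q_{I'}$, the terms with
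$a,h\in S_I\cap S_{I'}$ cancel. Every other term has a small factor $y_a$ or
$y_h$, as does every term on the top and vertical sides of $\mathcal Q$. The
total length of the sides is at most $C\ell$, and $N$ is a difference of two
bounded product kernels. By (\ref{BOX}) these sides contribute at most
\[
C\ell\cdot\ell^{20}\cdot\ell^{1/2-22}L^3=C\ell^{-1/2}L^3 .
\]

The bottom sides of the last generation contribute at most
\[
C\ell^{1/2}\sum_I|I|\sum_{a\ne h\in S_I}|N_{ah}|\big([\chi_{ah}(z_I)]+|I|\big).
\]
The last term is negligible because $|I|L^3\le C2^{-4n}$. For fixed $a,h$, the
sum of $|a-h|/L$ over dyadic $L\ge c|a-h|$ is bounded. Divide by $L^3$, take
expectations, and average over the $n$ scales. By stationarity and
Lemma~\ref{PAIRS}, the result is at most $C\ell^{1/2}/n$.

Thus $|\Psi_L(\phi_1)-\Psi_L(\phi_2)|\le Cn^{-1/2}$ for at least one of these
scales. \done

\section{The elastic far field}\label{FAR}

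In this section $z=z_0$, so that $|J_e|\le CW_e$ and $\im J_e=-\eta W_e$.

\subsection{Homogenization}

For a stationary field $\psi$ on springs write
$\langle\psi\rangle=\E\sum_{x_e\in[0,1)^3}\psi_e$, and similarly for fields on
particles. Let $\mathcal H$ be the space of stationary fields with
$\langle W|\psi|^2\rangle<\infty$. Let $\mathcal P\subset\mathcal H$ be the
closure of the gradients of bounded stationary displacements. Call $\psi$
{\em closed} if it sums to zero around every triangle. Then $\psi=\nabla u$ for
some $u$, which need not be stationary.

For $|v|\le1$ let $n^v_e$ be the volume of the set of $y$ such that $e$ joins
$\pi(y)$ and $\pi(y+v)$. The diameters of Voronoi cells have tails
$e^{-cr^3}$, while $1/W_e\le2e^{|r_e|^2/2}$. So $\langle(n^v)^2/W\rangle\le C$.
For closed $\psi=\nabla u\in\mathcal H$, the function $\tilde u=u\circ\pi$
satisfies
\[
\E|\tilde u(v)-\tilde u(0)|=\langle n^v|\psi|\rangle\le C\|\psi\|_{\mathcal H}.
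\]
By the ergodic theorem there is a constant $\xi\in\mathbb C^3$, the {\em tilt}
of $\psi$, such that for each $y$
\begin{equation}
t^{-1}\big(\tilde u(ty)-\tilde u(0)\big)\to\xi\cdot y
\quad\text{in }L^1\text{ as }t\to\infty .
\label{TILT}
\end{equation}
The field $\xi\cdot r_e$ has tilt $\xi$, and fields in $\mathcal P$ have tilt
zero.

Conversely, a closed field of tilt zero lies in $\mathcal P$. We may take it
real. Let $\zeta$ be a smooth compactly supported probability density, let
$T_t$ denote truncation at $\pm t$, and put
\[
\varphi_t(x)=t^{-3}\int\zeta\big((y-x)/t\big)\,T_t\big(u(x)-\tilde u(y)\big)\,dy .
\]
This field is bounded and stationary, and
$|(\nabla\varphi_t)_e|\le|\psi_e|+C|r_e|$. By (\ref{TILT}),
$\nabla\varphi_t\to\psi$ in probability on each spring. Dominated convergence
gives convergence in $\mathcal H$.

By the Lax--Milgram lemma there is a unique
$\nabla\Phi^\xi\in\xi\cdot r+\mathcal P$ such that
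$\langle\psi J\nabla\Phi^\xi\rangle=0$ for all $\psi\in\mathcal P$. The
displacement $\Phi^\xi$ is in equilibrium at every particle. Define a matrix
$\mathsf a$ and a vector $\mathsf d$ by
\[
\xi\cdot\mathsf a\,\xi'=\langle J\nabla\Phi^\xi\nabla\Phi^{\xi'}\rangle,\qquad
\xi\cdot\mathsf d=\E\sum_{a\in[0,1)^3}c_a\lambda_a^TD_a\Phi^\xi .
\]
For real $k\ne0$ we have
$\im(k\cdot\mathsf ak)=-\eta\langle W|\nabla\Phi^k|^2\rangle<0$.

\begin{lemma}\label{HOM}
There is a constant $c_*$ such that, with $\hat\phi$ the unitary Fourier
transform,
\[
\lim_{L\to\infty}\Psi_L(\phi)=\int|\hat\phi(k)|^2
\Big(c_*+\frac{(k\cdot\mathsf d)^2}{k\cdot\mathsf ak}\Big)dk .
\]
\end{lemma}

\pf By (\ref{PATH}) we can write, covariantly,
$\lambda_a^TD_au=\sum_e\tau^a_e\nabla u_e$ with
$\sum_ee^{|x_e-a|/R}|\tau_e^a|^2/W_e\le1$. The stationary field
$\tau=\sum_ac_a\tau^a$ then satisfies $\langle|\tau|^2/W\rangle<\infty$ and
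$\langle\tau\nabla\Phi^\xi\rangle=\xi\cdot\mathsf d$.

Replacing $\phi(a/L)$ by $\phi(x_e/L)$ changes the force
$\sum_a\phi(a/L)c_aD_a^T\lambda_a$ by $O(L^{1/2})$ in norm. So
\[
\Psi_L(\phi)=L^{-3}\,\E\sum_e\overline{\phi(x_e/L)}\,\tau_e\nabla u^L_e+o(1),
\]
where $u^L\in\mathcal G$ solves
\begin{equation}
\sum_e\big(J_e\nabla u^L_e-\phi(x_e/L)\tau_e\big)\nabla v_e=0
\qquad(v\in\mathcal G).
\label{WEAK}
\end{equation}

Send $\zeta\otimes\psi'\in L^2(\mathbb R^3;\mathcal H)$ to the random field
$\zeta(x_e/L)\psi'_e$. This is an isometry for the squared norm
$L^{-3}\E\sum W|\cdot|^2$. Since $\E\|u^L\|^2\le CL^3$, along a subsequence
there is $\psi\in L^2(\mathbb R^3;\mathcal H)$ with
\[
L^{-3}\,\E\sum_e\zeta(x_e/L)W_e\psi'_e\nabla u_e^L\to
\int\zeta(x)\langle W\psi'\psi(x)\rangle\,dx
\qquad(\zeta\in C_c^\infty,\ \psi'\in\mathcal H).
\]
Four kinds of test field identify $\psi$. In each case, moving the point at
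which the smooth factor is evaluated to $x_e/L$ costs $o(1)$, by dominated
convergence.
\begin{itemize}
\item Sum $\nabla u^L$ around a stationary family of triangles of bounded size
and multiplicity, with bounded stationary coefficients multiplied by $\zeta$.
The sum vanishes, so $\psi(x)$ is closed. Call its tilt $\xi(x)$.
\item Unit finite differences of $u^L\circ\pi$ in two directions commute.
Integrate this identity against $L\zeta(y/L)$ and move one difference onto
$\zeta$. This shows that $\xi$ is curl free.
\item Take $v(x)=\zeta(x/L)\varphi(x)$ in (\ref{WEAK}), with $\varphi$ bounded
and stationary. Then $J\psi(x)-\phi(x)\tau$ annihilates $\mathcal P$. Hence
$\psi(x)=\nabla\Phi^{\xi(x)}+\phi(x)\psi_0$, where $\psi_0$ is the element of
$\mathcal P$ for which $J\psi_0-\tau$ annihilates $\mathcal P$.
\item Take $v(x)=L\zeta(x/L)$. Then the mean flux
$\langle r(J\psi-\phi\tau)\rangle=\mathsf a\xi-\phi\,\mathsf d$ is divergence
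free.
\end{itemize}
It follows that $\hat\xi=\hat\phi\,k\,(k\cdot\mathsf d)/(k\cdot\mathsf ak)$,
whatever the subsequence. The limit of $\Psi_L(\phi)$ is
$\int\bar\phi\,\langle\tau\psi\rangle$, which is the stated expression with
$c_*=\langle\tau\psi_0\rangle$. \done

\subsection{The probes feel a uniform strain}

Probes are rare, so we must check that they are not screened. Let
$\Phi=\Phi^{(1,0,0)}$.

\begin{lemma}\label{FEEL}
For large $R$, with positive probability some probe has
$\lambda_a^TD_a\Phi\ne0$.
\end{lemma}

\pf Suppose not. In this proof constants do not depend on $R$, and limits are
taken as $R\to\infty$.

{\em Step 1: the drop across a probe is small.} Normalize $\Phi$ and
$u=GD_a^T\lambda_a$ to vanish at $a$. Since $\lambda_a=\beta-Qg\lambda_a$, our
assumption reads
\[
\sum_{x\ne a}b_x\big(1-u(x)\big)\Phi(x)=0 .
\]
Here $|u(x)|\le o(1)\varrho_x^{1/2}e^{-R^2/2}$. By (\ref{PATH}), the terms with
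$x\ne x_\pm$ total at most $e^{-1.07R^2}\cE_a(\Phi)^{1/2}$. The equilibrium
equation at $a$ similarly gives
$|\Phi(x_-)|\le C|\Phi(x_+)|+e^{-0.07R^2}\cE_a(\Phi)^{1/2}$. Combining these
with (\ref{SPR}), almost surely every probe satisfies
\begin{equation}
|\Phi(x_+)-\Phi(x_-)|\le e^{-0.06R^2}\cE_a(\Phi)^{1/2}.
\label{DROP}
\end{equation}

{\em Step 2: a chain of probes.} Put $H=\lfloor e^{R^{5/2}}\rfloor$. Let
$\mathsf C$ be the tube of points within $2R$ of the segment from $0$ to
$((2H+2)R,0,0)$, and let $X^\circ=X\setminus\mathsf C$. Form $X'$ by adding to
$X^\circ$ particles $a_k$ and $x_k$, uniformly distributed within $1/(2R)$ of
\[
(2kR,0,0)\quad(1\le k\le H)\qquad\text{and}\qquad
((2k+1)R,R,0)\quad(0\le k\le H)
\]
respectively, with fresh amplitudes and marks. The law of $X'$ is absolutely
continuous with respect to that of $X$. So its field $\Phi'$ is defined and
satisfies (\ref{DROP}).

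With probability tending to one the following hold. Each point outside
$\mathsf C$, at distance $t$ from it, has a particle of $X^\circ$ within
$(R+t)^{0.9}$. Each ball of radius $r\ge R$ centered in $\mathsf C$ contains at
most $r^4/2$ particles of $X$. On this event every $a_k$ is a probe of $X'$,
with neighbors $x_{k-1}$ and $x_k$.

Put $\cE_{\mathsf C}(u)=\sum_ee^{-{\rm dist}(x_e,\mathsf C)/(2R)}W_e|\nabla u_e|^2$.
Extend a field $u$ from $X^\circ$ to the removed or added particles by its
value at the nearest particle of $X^\circ$. A spring of length $r$ touching
such a particle can be replaced by a path in $X^\circ$ that stays within
distance $C(R+r)$ and has steps at most $C(R+r)^{0.9}$. Summing over springs,
\begin{equation}
\text{the extension stores at most }e^{o(R^2)}\cE_{\mathsf C}(u)
\text{ in these springs.}
\label{EXT}
\end{equation}
By stationarity and Markov's inequality we may also assume that
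$\cE_{\mathsf C}(\Phi)$, and the energy of $\Phi$ in the removed springs, are at
most $R^4H$.

{\em Step 3: the chain changes $\Phi$ little.} Let $\Phi^\circ$ be the
extension to $X'$ of $\Phi|_{X^\circ}$, and let $w=\Phi'-\Phi^\circ$. We claim
\begin{equation}
\|w\|^2\le e^{o(R^2)}H .
\label{CORR}
\end{equation}
For $\delta>0$ let $\varphi_\delta$ be the stationary square-integrable field
for which $\Phi_\delta(x)=(1,0,0)\cdot x+\varphi_\delta(x)$ solves
\[
\sum_eJ_e(\nabla\Phi_\delta)_e\nabla v_e=i\delta\sum_x\varphi_\delta(x)v(x)
\]
for finitely supported $v$. It exists by the Lax--Milgram lemma. Comparison
with bounded stationary approximations shows that
$\nabla\Phi_\delta\to\nabla\Phi$ in $\mathcal H$ and
$\delta\langle|\varphi_\delta|^2\rangle\to0$ as $\delta\to0$.

The homogeneous equation $\sum J\nabla u\nabla v=i\delta\sum uv$ has no nonzero
polynomially bounded solution. To check this, test with $\zeta^2\bar u$, where
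$\zeta=(b+|x|)^{-p}$ and $p$ is large. The imaginary part gives
\[
\delta\sum_x\zeta^2|u|^2\le
C\sum_x|u(x)|^2\sum_{e\ni x}W_e|\nabla\zeta_e|^2 .
\]
Particle counts in unit cubes grow at most logarithmically. So for large $b$
the right side is at most half the left, and $u=0$.

Subtract the equations for $X'$ and $X$, extending test functions to the
removed particles as above. Then $w_\delta=\Phi'_\delta-\Phi_\delta^\circ$ solves
the same equation with a source. By uniqueness it equals the square-summable
solution, and so obeys the energy estimate.

One part of the source comes from the removed and added springs. By
(\ref{EXT}), its limiting norm as a force is at most $e^{o(R^2)}\sqrt H$. The
other part comes from the terms $i\delta\varphi_\delta$ at finitely many
particles. It has $\ell^2$ norm $o(\sqrt\delta)$ in probability. Letting
$\delta\to0$ along a subsequence proves (\ref{CORR}), by Fatou's lemma.

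{\em Step 4: two values for the total drop.} We now have
$\sum_k\cE_{a_k}(\Phi')\le C\cE_{\mathsf C}(\Phi')\le e^{o(R^2)}H$. Summing
(\ref{DROP}) gives $\Phi'(x_H)-\Phi'(x_0)=o(H)$.

Let $y=\pi(0,3R,0)$ and $y'=\pi(2HR,3R,0)$. They are within $CR$ of $x_0$ and
$x_H$. The two connecting springs change $\Phi'$ by at most
$e^{CR^2}\sqrt H$, so also $\Phi'(y')-\Phi'(y)=o(H)$.

With probability tending to one, there is a particle within $R/3$ of each point
$(iR,(j+3)R,0)$ with $0\le i,j\le2H$. The resistance between two corners of a
square grid of side $2H$ is $O(\log H)$. Hence
$|w(y')-w(y)|\le e^{CR^2}\sqrt{\log H}\,\|w\|=o(H)$.

So $\Phi(y')-\Phi(y)=o(H)$ with probability tending to one. But (\ref{TILT})
says that this difference divided by $2RH$ tends to one in probability. \done

\noindent{\em Proof of Theorem~\ref{T1}.} Fix $R$ so large that (\ref{ADM}) and
Lemma~\ref{FEEL} hold. Then fix $K$ so large that, with positive probability,
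some admissible probe has $\lambda_a^TD_a\Phi\ne0$. On admissible probes choose
$c_a$ so that $c_a\lambda_a^TD_a\Phi=|\lambda_a^TD_a\Phi|$. The first component
of $\mathsf d$ is then positive.

The ratio $(k\cdot\mathsf d)^2/(k\cdot\mathsf ak)$ is thus nonzero at
$k_1=(1,0,0)$. It vanishes at a unit vector $k_2$ orthogonal to
$\re\mathsf d$ and $\im\mathsf d$. Take $\phi_j(x)=e^{itk_j\cdot x}\phi(x)$ with
$\phi\neq0$ and $t$ large. By Lemma~\ref{HOM}, $\Psi_L(\phi_1)$ and
$\Psi_L(\phi_2)$ have different limits. This contradicts Lemma~\ref{LOCAL}.
\done

\section{The case of noisy springs}\label{NOISE}

We now assume that the amplitudes have a bounded density, and prove
Theorem~\ref{T2}. Let $u_e(z)$ be the response to the dipole
$v\mapsto\nabla v_e$. Put
\[
G_{eh}=(\nabla u_e)_h,\qquad
N_e(s)=\lim_{\epsilon\downarrow0}\|u_e(s+i\epsilon)\|,
\]
and let $\mu_e$ be the spectral measure of that dipole. The function $G_{ee}$
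is the Cauchy transform of $\mu_e\ne0$. It therefore has a finite nonzero
boundary value at almost every $s$.

\subsection{Every dipole has an infinite response}

Condition on $X$ and fix $e$, $s$ and $K$. Changing one amplitude $\kappa_h$ to
$\kappa_h'$ gives
\[
u_e-u_e'=(\kappa_h'-\kappa_h)\,j_z(r_h)\,G'_{eh}\,u_h .
\]
Let $E_h$ be the event that $N_e\le K$ and
$\limsup_{\epsilon\downarrow0}|G_{eh}|\ge1/K$. If both configurations lie in
$E_h$, then $|\kappa_h'-\kappa_h|\,|j_s(r_h)|\,N_h\le3K^2$. Since the density is
bounded,
\[
\mathbb P\big(E_h,\ |j_s(r_h)|N_h>t\ \big|\ X\big)\le CK^2/t .
\]
Apply this with $t=e^{|r_h|}$ to the springs $h$ adjacent to $e$, and also with
$t\to\infty$. By the Borel--Cantelli lemma there is a finite random $C'$ such
that $N_h\le C'e^{|r_h|^2}$ whenever $E_h$ occurs.

Suppose that $N_e\le K$ and $|G_{ee}(s+i0)|\ge2/K$. Any further particle $x$ is
joined to the ends of $e$ by springs $h,h'$ with $G_{ee}=\pm G_{eh}\pm G_{eh'}$.
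So $E_h$ or $E_{h'}$ occurs. By the triangle inequality, $\cR_\alpha(x,x_e)$
obeys a Gaussian bound in $x$, and (\ref{SUM}) fails. By Theorem~\ref{T1} this
has probability zero for almost every $s$. Letting $K\to\infty$ proves~(a).

\subsection{No marginal mode has finite energy}

This is the argument of~\cite{SW}. Write
$1/G_{ee}=\kappa_ej_z(r_e)+\Sigma(z)$. The function $\Sigma$ does not depend on
$\kappa_e$, and
\[
-\im\Sigma/\epsilon=\|u_e\|^2/|G_{ee}|^2-W_e\ge0 .
\]
Let $\mathcal N$ be the set of $s\in(0,1)$ at which this quantity stays bounded
as $\epsilon\downarrow0$. It is independent of $\kappa_e$ and contains every
atom of $\mu_e$ in $(0,1)$. By (a) and Fubini's theorem, it almost surely has
Lebesgue measure zero.

As $\kappa_e$ ranges over $[1/2,2]$, the imaginary part of $1/G_{ee}$ varies by
at most a factor four. Hence
\[
\int_{1/2}^2\im G_{ee}(s+i\epsilon)\,d\kappa_e\le C/|j_s(r_e)| .
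\]
The average of $\mu_e$ over $\kappa_e$ is thus absolutely continuous away from
$s_e=(1+|r_e|^2)^{-1}$. Almost surely
$\mu_e(\mathcal N\setminus\{s_e\})=0$, so $s_e$ is the only possible atom in
$(0,1)$.

An eigenfunction of $A$ strains at least two springs, and its eigenvalue is an
atom of both their measures. Almost surely all springs have different lengths.
This proves~(b).

\subsection{Finite samples}

In $\ell^2(W)$, consider the spring fields that are gradients on the springs of
a finite sample and arbitrary elsewhere. As the sample exhausts $X$, these
subspaces decrease to $\nabla\mathcal G$. Their projections converge strongly,
and so do the compressions of multiplication by $(1+|r_e|^2)^{-1}$. Therefore
\[
\mu_e^L=\sum_k|(\nabla\phi_k)_e|^2\,\delta_{s_k}\ \to\ \mu_e\quad\text{weakly},
\]
where the $\phi_k$ are the marginal modes and $s_k/(1-s_k)$ their thresholds.
The measure $\mu_e$ has no atoms, by (b) and because $A$ and $1-A$ are
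injective. So $\max_k|(\nabla\phi_k)_e|\to0$.

Every ball of radius $r$ lies in some $B(n,r+1)$ with $n\in\mathbb Z^3$. Count
the modes that store a fraction at least $\delta$ in $B(n,r+1)$. Since
$\sum_kW_e|(\nabla\phi_k)_e|^2\le1$, their number is at most $\delta^{-1}$
times the number of springs in that ball. It is zero once the boundary of the
sample is far enough away. Dominated convergence and stationarity give the
bound $o(L^3)$.

Finally, fix an open interval $I\subset(0,1)$. With positive probability there
is a spring with $s_e$ near the center of $I$ whose ends are very far from all
other particles. Displacing one end gives an approximate eigenvector of $A$, so
the spectrum meets $I$. Hence $\langle W\mu(I)\rangle>0$. The number of
$s_k\in I$ equals $\sum_eW_e\mu_e^L(I)$. By Fatou's lemma its mean is at least
$cL^3$ for large $L$, and it never exceeds the number of particles. This
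proves~(c).

\section{Conclusions}\label{CONC}

In the three-dimensional model of~\cite{GMPV}, at every density and almost
every $\alpha$, the energy of the static response diverges in the sense of
(\ref{SUM}). With i.i.d.\ amplitudes having a bounded density, however narrow,
no marginal mode has finite energy. This includes high density and small
$\alpha$, where the instabilities come from rare clusters. In the noisy model
there is therefore no density at which the marginal modes change from
localized to delocalized.

Three questions remain. For $\kappa_e\equiv1$ we have proved Theorem~\ref{T1}
but not the conclusions of Theorem~\ref{T2}. Our argument gives no rate for the
spreading of the marginal modes, whereas Levitov's picture suggests a power law
and multifractal modes. Finally, modes at a fixed negative eigenvalue may well
be localized, as observed in~\cite{CNB}. It would be interesting to know
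whether their mobility edge reaches zero frequency.

\end{document}
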